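\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\DY}{D_{\mathcal{Y}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Diag}{Diag}

\title{Sharp rates for the conditional gradient augmented Lagrangian method}
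\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the conditional gradient augmented Lagrangian method (CGAL) for convex minimization with affine constraints. Its known rate is $\cO(1/\sqrt k)$, under an imposed bound on the dual variable, while experiments suggest $\cO(1/k)$. We first prove that, under Slater's condition, the dual bound is unnecessary and the computable duality gap tends to zero. We then show that the dual update improves the feasibility rate to $\cO(k^{-3/4}\log k)$ for every domain and smooth objective and almost every right-hand side, and for every max-cut relaxation. The exponents $1/2$ and $3/4$ are sharp under the growth condition behind this result. We construct one strictly complementary semidefinite program with three affine constraints on which CGAL oscillates forever and has objective residual $\Theta(1/\sqrt k)$. For a class of programs that contains this instance, the rate becomes $\cO(1/k)$ once the initial penalty exceeds an explicit threshold. The initial penalty can therefore change the exponent of convergence.
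\end{abstract}

\section{INTRODUCTION}

We consider the convex problem
\begin{equation}\tag{$P$}\label{P}
\underset{x}{\text{minimize}}\quad f(x)+g(Bx)\qquad\text{subject to}\quad x\in\X\ \ \&\ \ Ax\in\K .
\end{equation}
Here $\X$ is a compact convex subset of a Euclidean space, $f$ is convex with $L_f$-Lipschitz gradient, $g$ is convex and Lipschitz, $A$ and $B$ are linear, and $\K\subseteq\R^m$ is closed and convex. The domain is accessed through a linear minimization oracle (lmo). For a trace-constrained semidefinite program (SDP), one oracle call is one extreme eigenvector.

\citet{YFC19} introduced CGAL for this template, and it is the optimization method inside the large-scale solver SketchyCGAL \citep{YTFUC21}. CGAL adds a dual update to the quadratic penalty method HCGM \citep{YFLC18}. The update makes a large difference in experiments, but both methods have the same $\cO(1/\sqrt k)$ guarantee. Three questions were left open. Which assumptions, valid for SDPs, give the observed $\cO(1/k)$ rate \citep[Section~6]{YFC19}? Can the bound on the dual variable be removed \citep[Appendix~B]{YFC19}? Does the computable error bound converge to zero \citep[Section~3.4.4]{YTFUC21}?

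We address these questions for the algorithm as published, with its constant-bound dual step rule.
\begin{itemize}
\item[$\triangleright$] Under Slater's condition the second and third questions have positive answers (Theorem~\ref{thm:all}).
\item[$\triangleright$] If the dual gap grows quadratically, the feasibility gap is $\cO(k^{-3/4}\log k)$ (Theorem~\ref{thm:growth}). This growth holds for almost every translate of $\K$, with no assumption on the geometry of $\X$. It also holds for every max-cut SDP. HCGM stays at order $k^{-1/2}$.
\item[$\triangleright$] Strict complementarity does not imply the $\cO(1/k)$ rate, even together with Slater's condition and a unique dual solution. On one fixed SDP with these properties, the objective residual has exact order $k^{-1/2}$ and the feasibility gap oscillates with amplitude of exact order $k^{-3/4}$ (Theorem~\ref{thm:lower}).
\item[$\triangleright$] A large enough initial penalty removes the oscillation and gives $\cO(1/k)$, without uniqueness of the primal solution (Theorem~\ref{thm:fast}). For strictly complementary max-cut instances, any initial penalty above one eighth of the maximum degree suffices.
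\end{itemize}

The four results have a common source. The multiplier passed to the oracle follows a subgradient method on the dual problem, and the dual update acts as momentum. Usually the momentum removes the bias of the quadratic penalty. However, the discrete subgradient steps can produce hysteresis, which feeds energy into the momentum as fast as the method dissipates it.

Section~\ref{sec:prelim} recalls the duality facts we need. Section~\ref{sec:alg} states the algorithm and the theorems, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:examples} treats max-cut and describes the slow instance. Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\paragraph{Notation.}
Norms are Euclidean (Frobenius for matrices), $\norm A$ is the induced operator norm, and $D_\X$ is the diameter of $\X$. We assume $\norm AD_\X>0$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on $k$, but may depend on the problem, the parameters and the initial point.

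\section{PRELIMINARIES}\label{sec:prelim}

We take $g=0$ except in Section~\ref{sec:composite}. Let $\psi$ be the indicator function of $\K$, $\psi^*$ its conjugate, and $f^\star$ the optimal value.

\subsection{Augmented Lagrangian}

For $\lambda>0$, the augmented Lagrangian has the two forms
\begin{align*}
\cL_\lambda(x,y)&=f(x)+\min_r\Big\{\psi(r)+\ip y{Ax-r}+\tfrac\lambda2\norm{Ax-r}^2\Big\}\\
&=f(x)+\max_w\Big\{\ip w{Ax}-\psi^*(w)-\tfrac1{2\lambda}\norm{w-y}^2\Big\}.
\end{align*}
The optimizers are $r=\proj_\K(Ax+y/\lambda)$ and $w=y+\lambda(Ax-r)$, and $r\in\partial\psi^*(w)$. By strong concavity, for every $\omega$,
\begin{equation}\label{eq:concave}
\lambda\cL_\lambda(x,y)\ge\lambda\big[f(x)+\ip\omega{Ax}-\psi^*(\omega)\big]+\tfrac12\norm{w-\omega}^2-\tfrac12\norm{y-\omega}^2 .
\end{equation}
If $w'$ is the maximizer for $(x',y',\lambda')$, monotonicity of $\partial\psi^*$ gives
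\begin{equation}\label{eq:lip}
\norm{w'-w}\le\lambda'\norm{A(x'-x)}+\norm{y'-y}+|\lambda'/\lambda-1|\,\norm{w-y}.
\end{equation}

\subsection{Slater's Condition}

As in \citet{YFC19}, we assume throughout that
\begin{equation}\tag{S}\label{S}
0\in\operatorname{relint}(A\X-\K).
\end{equation}
Let $\cE$ be the span of $A\X-\K$. Define the value function on $\cE$ and the dual function by
\[
\val(e)=\min_{x\in\X}\{f(x)+\psi(Ax-e)\},\qquad
\varphi(w)=\min_{x\in\X}\{f(x)+\ip w{Ax}\}-\psi^*(w)=\inf_{e\in\cE}\{\val(e)+\ip we\}.
\]
By \eqref{S}, the convex function $\val$ is bounded near $0$ and subdifferentiable at $0$. So $\max\varphi=f^\star$. The function $\varphi$ is invariant under translations by $\cE^\perp$, and all multipliers generated from an initial $y_1$ lie in $y_1+\cE$. We fix a dual solution $y^\star\in y_1+\cE$. The dual gap is
\begin{equation}\label{eq:h}
h(w)=f^\star-\varphi(w)=\sup_{e\in\cE}\big\{\ip{y^\star-w}e-[\val(e)-\val(0)+\ip{y^\star}e]\big\}.
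\end{equation}
The bracket is bounded on a ball around $0$, so
\begin{equation}\label{eq:coercive}
h(w)\ge\kappa\norm{w-y^\star}-C\qquad(w\in y^\star+\cE).
\end{equation}

\subsection{Dual Growth}

We say that \emph{dual growth} holds if
\begin{equation}\tag{G}\label{G}
h(w)\ge\kappa\min\{\norm{w-y^\star}^2,\norm{w-y^\star}\}\qquad(w\in y^\star+\cE).
\end{equation}
This is the case whenever the bracket in \eqref{eq:h} is $\cO(\norm e^2)$ near $0$: take $e$ to be a small multiple of $y^\star-w$.

\begin{proposition}\label{prop:ae}
Fix $\X$, $f$, $A$ and $\K$. For Lebesgue-almost every $b$ in the affine hull of $A\X-\K$, the problem with constraint $Ax\in\K+b$ is either infeasible or satisfies \eqref{S} and \eqref{G}.
\end{proposition}
\begin{proof}
The problem is feasible when $b\in A\X-\K$, and the relative boundary of this convex set is null. The optimal value is a finite convex function of $b$ on the relative interior. By Alexandrov's theorem \citep[Section~6.4]{EG92}, it has a second-order expansion at almost every point.
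\end{proof}

\section{ALGORITHM}\label{sec:alg}

\begin{algorithm}[H]
\caption{CGAL \citep{YFC19}}
\begin{algorithmic}
\State \textbf{Input:} $x_1\in\X$, $y_1\in\R^m$, $\lambda_0>0$, $\DY\in[\norm{y_1},\infty]$
\For{$k=1,2,\ldots$}
\State $\eta_k=2/(k+1)$ and $\lambda_k=\lambda_0\sqrt{k+1}$
\State $r_k=\proj_\K(Ax_k+y_k/\lambda_k)$ and $w_k=y_k+\lambda_k(Ax_k-r_k)$
\State $s_k\in\arg\min_{x\in\X}\ip{\nabla f(x_k)+A^\top w_k}x$
\State $x_{k+1}=x_k+\eta_k(s_k-x_k)$
\State $\bar r_{k+1}=\proj_\K(Ax_{k+1}+y_k/\lambda_{k+1})$
\State $y_{k+1}=y_k+\sigma_{k+1}(Ax_{k+1}-\bar r_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

The dual step $\sigma_{k+1}$ is the largest number in $[0,\lambda_0]$ such that
\begin{equation}\tag{const.}\label{const}
\sigma_{k+1}\norm{Ax_{k+1}-\bar r_{k+1}}^2\le\tfrac12\eta_k^2(L_f+\lambda_{k+1}\norm A^2)D_\X^2
\quad\&\quad\norm{y_{k+1}}\le\DY .
\end{equation}
We allow $\DY=\infty$, which is the default of \citet{YTFUC21}.

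\subsection{The Dual Dynamics of CGAL}

Define the affine function and the number
\[
\Lambda_k(x)=f(x_k)+\ip{\nabla f(x_k)}{x-x_k}+\ip{w_k}{Ax}-\psi^*(w_k),\qquad
\ell_k=\min_{\X}\Lambda_k=\Lambda_k(s_k).
\]
Since $\psi^*(w_k)=\ip{w_k}{r_k}$, the number $\ell_k$ is available at no extra cost. It satisfies $\ell_k\le\varphi(w_k)\le f^\star$. We write
\[
H_k=f^\star-\ell_k\ge h(w_k)\ge0 .
\]
We also put
\[
\alpha_k=\lambda_{k+1}\eta_k\sim\frac{2\lambda_0}{\sqrt k},\qquad
\gamma_k=\frac{\lambda_{k+1}(1-\eta_k)}{\lambda_k}\in\Big[\frac{k-1}{k+1},\frac k{k+1}\Big],\qquad
a_k=\frac{\sigma_{k+1}}{\lambda_{k+1}}\le\min\Big\{1,\frac{\alpha_k}{2\lambda_0}\Big\}.
\]
When $\K=\{b\}$, the vector $z_k=w_k-y_k=\lambda_k(Ax_k-b)$ obeys
\begin{equation}\label{eq:dyn}
z_{k+1}=\gamma_kz_k+\alpha_k(As_k-b),\qquad y_{k+1}=y_k+a_kz_{k+1}=\frac{y_k+a_kw_{k+1}}{1+a_k}.
\end{equation}
For linear $f$, $As_k-b$ is a supergradient of $\varphi$ at $w_k$. Thus $w_k$ takes a supergradient step of size $\alpha_k$ and a momentum step $a_kz_{k+1}$.

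\subsection{Theoretical Guarantees of CGAL}

\begin{theorem}\label{thm:all}
Assume \eqref{S}. Even when $\DY=\infty$, the sequences $y_k$ and $w_k$ are bounded, and
\[
|f(x_k)-f^\star|+\dist(Ax_k,\K)=\cO(k^{-1/2}),\qquad
\frac1k\sum_{j=k}^{2k}H_j=\cO(k^{-1/2}),\qquad H_k=\cO(k^{-1/4}\log k).
\]
\end{theorem}

Hence the stopping test ``$f(x_k)-\ell_k\le\epsilon$ and $\dist(Ax_k,\K)\le\epsilon$'' is met within $\cO(\epsilon^{-2})$ iterations. The error bound (3.10) of \citet{YTFUC21} equals $f(x_k)-\ell_k+\frac{\lambda_k}2\norm{Ax_k-b}^2$, so it tends to zero.

\begin{theorem}\label{thm:growth}
Assume \eqref{S}, \eqref{G} and $\DY>\norm{y^\star}$. Then $H_k=\cO(k^{-1/2}\log^2k)$, and
\begin{equation}\label{eq:growthrates}
\norm{w_k-y^\star}+\norm{y_k-y^\star}=\cO(k^{-1/4}\log k),\qquad\dist(Ax_k,\K)=\cO(k^{-3/4}\log k).
\end{equation}
If $f$ is linear and $\K=\{b\}$, then \eqref{eq:growthrates} holds without the logarithms.
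\end{theorem}

The proof of the bound on $w_k$ also applies to HCGM, which is the case $\sigma_k\equiv0$. For $\K=\{b\}$ it gives $\lambda_k\norm{Ax_k-b}\to\norm{y^\star-y_1}$. So the feasibility gap of HCGM has exact order $k^{-1/2}$ unless $y_1$ is already dual optimal. By Proposition~\ref{prop:ae}, this comparison applies to almost every feasible right-hand side.

\paragraph{Semidefinite programs.}
By an SDP we mean the case $f(x)=\ip cx$, $\K=\{b\}$ and $\X=\{x\succeq0:\tr x=\tau\}$. The symmetric matrices may have a fixed block-diagonal pattern. Let
\[
\zeta=c+A^\top y^\star-\lambda_{\min}(c+A^\top y^\star)I,\qquad\cF=\{x\in\X:\zeta x=0\}.
\]
The solution set is $\X^\star=\{x\in\cF:Ax=b\}$. \emph{Strict complementarity} means that some solution has range $\ker\zeta$. Set $\cV=\operatorname{span}(A\cF-b)$ and $\cU=\cE\cap\cV^\perp$. With $\zeta^\dagger$ the pseudoinverse, define
\[
Q_x(u)=\tr\big(x\,(A^\top u)\,\zeta^\dagger(A^\top u)\big),\qquad
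\mu=\inf\{Q_x(u):x\in\X^\star,\ u\in\cU,\ \norm u=1\}\in[0,\infty].
\]
Each solution $x$ assigns a curvature $Q_x$ to the dual function on $\cU$, and $\mu$ is the least of these curvatures.

\begin{theorem}\label{thm:lower}
For every $\lambda_0>0$ there is an SDP with $m=3$ that satisfies \eqref{S}, \eqref{G}, strict complementarity and $\mu>0$, and has the following property. Run CGAL from $y_1=0$ and any $x_1$, with $\DY$ infinite or sufficiently large, and with any exact lmo that returns extreme points. Then
\[
f(x_k)-f^\star=\Theta(k^{-1/2}),\qquad 0<\limsup_{k\to\infty}k^{3/4}\norm{Ax_k-b}<\infty .
\]
\end{theorem}

The instance does not depend on $k$, and the objective bound holds at every large $k$.

\begin{theorem}\label{thm:fast}
Consider an SDP that satisfies \eqref{S}, \eqref{G}, strict complementarity and $\mu>0$. If $\lambda_0>1/(4\mu)$ and $\DY>\norm{y^\star}$, then
\[
|f(x_k)-f^\star|+\norm{Ax_k-b}=\cO(1/k).
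\]
\end{theorem}

On the SDP of Theorem~\ref{thm:lower}, increasing $\lambda_0$ therefore changes the objective rate from $\Theta(1/\sqrt k)$ to $\cO(1/k)$.

\subsection{Extension for Composite Problems}\label{sec:composite}

For $g\ne0$, stack $A$ and $B$, let $\psi(r,r')$ be the indicator of $\K$ at $r$ plus $g(r')$, and replace $\proj_\K$ by $\operatorname{prox}_{\psi/\lambda}$. Apply \eqref{const} to the stacked multiplier. The proofs of Theorems~\ref{thm:all} and~\ref{thm:growth} use only that $\psi$ is closed and convex. Since $g$ is Lipschitz, both theorems hold with the objective $f(x)+g(Bx)$.

\section{RELATED WORK}\label{sec:related}

We discuss the closest results and the origins of the tools used here.

{\bf\citet{YFC19}} prove the $\cO(1/\sqrt k)$ rate with constants that depend on $\DY$. {\bf\citet{YTFUC21}} extend it to approximate eigenvectors. Our Lemma~\ref{lem:descent} is their descent inequality, except that we keep $\ell_k$ where they use $f^\star$.

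{\bf\citet{GPL18}} and {\bf\citet{SMF20}} analyze related methods whose dual steps vanish. The former use a dual error bound and obtain a $1/k$ rate for the squared feasibility gap. The latter prove that their multipliers are bounded. Neither analysis covers the dual steps of constant order allowed by \eqref{const}.

{\bf\citet{GLS23}} obtain faster rates under curvature assumptions by replacing the lmo with a weak proximal oracle. {\bf\citet{WPW26}} approach the rate $1/k$ for inequality constraints over strongly convex domains. Theorem~\ref{thm:growth} keeps the lmo and allows any domain.

{\bf\citet{Jaggi13}} and {\bf\citet{Lan14}} give lower bounds for lmo-based methods in which the dimension grows with $k$. Such bounds do not restrict the asymptotic rate on a fixed SDP. For the primal-dual hybrid gradient method, which uses projections, strict complementarity gives local linear convergence \citep{Jiang26}. Theorem~\ref{thm:lower} shows that for CGAL it need not improve the objective rate at all.

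{\bf\citet{LRP16}} exhibit a cycle of the heavy-ball method on a smooth strongly convex function. Self-oscillation of relays with hysteresis is classical in control theory \citep{Tsypkin84}. In our example the dual function is convex and the step $\alpha_k$ vanishes. The hysteresis is created by the subgradient steps themselves.

{\bf\citet{Bach15}} identifies conditional gradient steps with dual subgradient steps. We combine this view with the suffix-averaging argument of \citet{SZ13}. The splitting $\cU\oplus\cV$ is that of \citet{LOS00}. Generic quadratic growth, as in Proposition~\ref{prop:ae}, is a known phenomenon; see \citet{DIL16} and its references.

\section{SEMIDEFINITE EXAMPLES}\label{sec:examples}

\subsection{Max-cut}

Let $L$ be the Laplacian of a graph on $n$ vertices with nonnegative weights and maximum weighted degree $d_{\max}$. The max-cut SDP has $c=-L/4$, $\tau=n$, $Ax=\operatorname{diag}x$ and $b=1$.

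\begin{corollary}
Let $\DY=\infty$. For every graph and every $\lambda_0>0$, $\norm{\operatorname{diag}x_k-1}=\cO(k^{-3/4})$. If strict complementarity holds and $\lambda_0>d_{\max}/8$, the objective residual and the feasibility gap are $\cO(1/k)$.
\end{corollary}
\begin{proof}
The identity matrix gives \eqref{S}, and $\cE=1^\perp$. For a solution $x$ and small $e\in\cE$, the usual rescaling $x_e=\Diag(1+e)^{1/2}x\Diag(1+e)^{1/2}$ lies in $\X$ and has diagonal $1+e$. So $\ip c{x_e}$ is a smooth majorant of $\val$ that is tight at $0$. Its gradient on $\cE$ must agree with the subgradient $-y^\star$, and \eqref{G} follows.

Write $\zeta=\Diag(\nu)-L/4$. From $\zeta x=0$ we get $\nu_i=(Lx)_{ii}/4\le d_{\max}/2$, so $\zeta\preceq(d_{\max}/2)I$. If $u\in\cU$, then $\ip{\Diag u}{x'}=\ip u1=0$ for all $x'\in\cF$. Hence $\Diag u$ maps $\ker\zeta$ into the range of $\zeta$. Therefore $Q_x(u)\ge(2/d_{\max})\tr(x\Diag(u)^2)=2\norm u^2/d_{\max}$. Apply Theorems~\ref{thm:growth} and~\ref{thm:fast}.
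\end{proof}

\subsection{A Slow Instance}\label{sec:instance}

Let
\[
\cP=\{(18,0),\,(1,4),\,(-1,1),\,(1,-2)\},\qquad N(v)=\max_{p\in\cP}\ip pv .
\]
The origin is interior to the convex hull of $\cP$, because $(18,0)+36(-1,1)+18(1,-2)=0$. Take $\tau=1$, $b=0$ and $Ax=(\ip{A_i}x)_{i\le3}$. All matrices are block diagonal with $2\times2$ blocks. The block with label $(p,t,\varrho)$ is
\[
c:\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
A_1:-tp^{(1)}I,\qquad A_2:-tp^{(2)}I,\qquad
A_3:\varrho\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
For each $p\in\cP$ there is a \emph{loud} block $(p,1,\beta)$ and a \emph{quiet} block $(p,\varepsilon,\sqrt2\beta)$. Each block is repeated $n_0$ times, which serves only to enlarge $\norm A$ in \eqref{const}. The absolute constants $\varepsilon,\beta,n_0$ are fixed in Appendix~\ref{app:lower}.

For $w=(v,u)\in\R^2\times\R$, a block of $c+A^\top w$ has least eigenvalue $-t\ip pv-q_\varrho(u)$, where
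\[
q_\varrho(u)=\sqrt{1/4+\varrho^2u^2}-1/2=\varrho^2u^2+\cO(u^4).
\]
The lmo selects a block maximizing $t\ip pv+q_\varrho(u)$, and its output $s$ satisfies
\begin{equation}\label{eq:atom}
As=-(tp,\ q_\varrho'(u)),\qquad\ip cs=uq_\varrho'(u)-q_\varrho(u).
\end{equation}

Choose positive block weights $\omega_i$ with sum one that average the vectors $tp$ to zero. The blocks $\omega_iI/2$ form a positive definite feasible point. The blocks $\Diag(\omega_i,0)$ form a strictly complementary solution, with $f^\star=0$, $y^\star=0$ and $\zeta=c$. Also $h(v,u)\ge N(v)+q_\beta(u)$, which gives \eqref{G}. Finally $\cU$ is the $u$-axis and $\mu=\beta^2$.

The mechanism is as follows. While loud blocks are selected, the steps keep $v_k$ away from zero, and this favors the loud blocks. While quiet blocks are selected, $v_k$ settles much closer to zero, and this favors the quiet blocks. The oscillating coordinate $u_k$ therefore feels the weak curvature $\beta^2$ on its way out and the strong curvature $2\beta^2$ on its way back. It gains energy in every cycle.

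\section{CONCLUSIONS}\label{sec:concl}

Under Slater's condition, CGAL needs no bound on its dual variable and certifies its own accuracy. Under dual growth, its worst-case exponents on a fixed problem are $1/2$ for the objective and $3/4$ for feasibility. The rate $1/k$ can fail on a strictly complementary SDP, and a larger initial penalty restores it when $\mu>0$.

Our rates are asymptotic, with problem-dependent constants. The size of the slow instance comes from a compactness argument and is not computed. We do not know the best threshold in Theorem~\ref{thm:fast}, or whether the logarithm in Theorem~\ref{thm:growth} is needed in general.

\appendix

\section{Proof of convergence}

\subsection{Basic estimates}

Write $d_k=Ax_k-r_k$, $\cL_k=\cL_{\lambda_k}(x_k,y_k)$ and $Y_k=\norm{y_k-y^\star}$. Let $\bar w_{k+1}=y_k+\lambda_{k+1}(Ax_{k+1}-\bar r_{k+1})$. From $\sigma_{k+1}\le\lambda_0$, \eqref{const} and \eqref{eq:lip},
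\begin{equation}\label{eq:speed}
y_{k+1}=(1-a_k)y_k+a_k\bar w_{k+1},\qquad\norm{w_{k+1}-\bar w_{k+1}}\le\norm{y_{k+1}-y_k}\le Ck^{-3/4}.
\end{equation}
Since $\ip{y_{k+1}-y_k}{\bar w_{k+1}-y_{k+1}}\ge0$, for every $\omega$ we have
\begin{equation}\label{eq:drift}
\norm{y_{k+1}-\omega}^2-\norm{y_k-\omega}^2\le2\ip{y_{k+1}-y_k}{\bar w_{k+1}-\omega}\le Ck^{-3/4}\norm{\bar w_{k+1}-\omega}.
\end{equation}

\begin{lemma}\label{lem:descent}
Let $\Lambda$ be affine, $\ell=\min_\X\Lambda$, and $\Delta_k=\lambda_k(\cL_k-\Lambda(x_k))$. Then
\[
\Delta_{k+1}\le\gamma_k\Delta_k+\alpha_k(\ell_k-\ell)+C/(k+1),
\]
with $C$ independent of $\Lambda$, $x_1$ and $y_1$.
\end{lemma}
\begin{proof}
Take $r=r_k$ in the definition of $\cL_{\lambda_{k+1}}(x_{k+1},y_k)$. By smoothness of $f$ and the bound $\norm{Ax_{k+1}-r_k}^2\le2\norm{d_k}^2+C\eta_k^2$,
\[
\cL_{\lambda_{k+1}}(x_{k+1},y_k)\le\cL_k+\eta_k(\ell_k-\Lambda_k(x_k))+(\lambda_{k+1}-\lambda_k)\norm{d_k}^2+Ck^{-3/2}.
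\]
Here $\Lambda_k(x_k)=\cL_k+\frac{\lambda_k}2\norm{d_k}^2$ and $\lambda_{k+1}-\lambda_k\le\eta_k\lambda_k/4$. So the terms in $\norm{d_k}^2$ have a nonpositive sum. Taking $r=\bar r_{k+1}$ in $\cL_{k+1}$ shows that the dual step adds at most $\sigma_{k+1}\norm{Ax_{k+1}-\bar r_{k+1}}^2\le Ck^{-3/2}$. Hence
\[
\cL_{k+1}\le(1-\eta_k)\cL_k+\eta_k\ell_k+Ck^{-3/2}.
\]
Subtract $\Lambda(x_{k+1})\ge(1-\eta_k)\Lambda(x_k)+\eta_k\ell$ and multiply by $\lambda_{k+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\paragraph{Boundedness.}
Apply Lemma~\ref{lem:descent} with $\Lambda\equiv f^\star$. Since $\gamma_1=0$ and $\gamma_k\le k/(k+1)$, induction gives $\Delta_k\le C$ for $k\ge2$. Together with \eqref{eq:concave} at $\omega=y^\star$, this gives
\begin{equation}\label{eq:sandwich}
\tfrac12\norm{w_k-y^\star}^2-\tfrac12Y_k^2\le\lambda_k(\cL_k-f^\star)\le C\qquad(k\ge2),
\end{equation}
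with $C$ independent of the initial point. In particular $\gamma_k\Delta_k\le\Delta_k+Y_k^2/k$. Sum the lemma over $K\le k\le2K$, and use \eqref{eq:sandwich} at both ends and $Y_{2K+1}\le Y_{2K}+C$. We obtain
\begin{equation}\label{eq:block}
\sum_{k=K}^{2K}H_k\le C\sqrt K\Big(1+\max_{K\le k\le2K}Y_k^2\Big)\qquad(K\ge2).
\end{equation}

By \eqref{eq:coercive} and \eqref{eq:speed}, there is $R_0\ge1$ such that $\norm{\bar w_{k+1}-y^\star}\le CH_{k+1}$ whenever $\norm{\bar w_{k+1}-y^\star}\ge R_0$. Let $Z_k=\max\{Y_k,R_0\}^2$. If $Z_{k+1}>Z_k$, the convex combination in \eqref{eq:speed} forces $\norm{\bar w_{k+1}-y^\star}\ge Y_{k+1}>R_0$. Hence \eqref{eq:drift} gives, in all cases,
\[
Z_{k+1}\le Z_k+Ck^{-3/4}H_{k+1}.
\]
With \eqref{eq:block}, this yields $(1-CK^{-1/4})\max_{K\le k\le2K}Z_k\le Z_K$. The product of the factors $(1-C2^{-i/4})^{-1}$ over large $i$ converges. So $y_k$ is bounded, and $w_k$ is bounded by \eqref{eq:sandwich}.

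\paragraph{Convergence of objective and feasibility.}
We have $\dist(Ax_k,\K)\le\norm{d_k}=\norm{w_k-y_k}/\lambda_k=\cO(k^{-1/2})$. Also
\[
f^\star-\ip{y^\star}{d_k}\le f(x_k)+\psi(r_k)\le\cL_k-\ip{y_k}{d_k}.
\]
The objective bound follows from \eqref{eq:sandwich}, and the bound on the average of $H_j$ from \eqref{eq:block}.

\paragraph{Convergence of the certificate.}
Fix a large $k$ and $t\in[k/2,k]$. Apply Lemma~\ref{lem:descent} with $\Lambda=\Lambda_t$, and put $B_j=\Delta_j+\frac12\norm{y_j-w_t}^2$. By \eqref{eq:concave} and convexity of $f$, we have $B_j\ge0$. Moreover $B_t=0$.

Boundedness gives $\gamma_j\Delta_j\le\Delta_j+C/j$. With \eqref{eq:lip}, it also gives $\norm{\bar w_{j+1}-w_j}\le Cj^{-1/2}$. So by \eqref{eq:drift},
\[
B_{j+1}\le B_j+\alpha_j(H_t-H_j)+C\alpha_j\big(k^{-1/2}+k^{-1/4}\norm{w_j-w_t}\big)\qquad(t\le j\le k).
\]
Let $\operatorname{avg}_t$ denote the average over $t\le j\le k$ with weights $\alpha_j$, and let $S_t=\operatorname{avg}_tH_j$. Summing gives
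\begin{equation}\label{eq:suffix}
S_t-H_t\le C\big(k^{-1/2}+k^{-1/4}\operatorname{avg}_t\norm{w_j-w_t}\big).
\end{equation}
For $t<k$, the definition of $S_t$ gives
\begin{equation}\label{eq:step}
S_{t+1}-S_t=\frac{\alpha_t(S_t-H_t)}{\sum_{j=t+1}^k\alpha_j}\le\frac{C}{k-t}\max\{S_t-H_t,0\}.
\end{equation}
By \eqref{eq:block}, $S_{\lceil k/2\rceil}=\cO(k^{-1/2})$. The right side of \eqref{eq:suffix} is $\cO(k^{-1/4})$. Summing \eqref{eq:step} gives $H_k=S_k=\cO(k^{-1/4}\log k)$. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}

Since $w_j$ is bounded, \eqref{G} gives $\norm{w_j-y^\star}\le C\sqrt{H_j}$. If $H_t\le S_t$, Jensen's inequality then gives $\operatorname{avg}_t\norm{w_j-w_t}\le C\sqrt{S_t}$. Put $G_t=(1+\sqrt kS_t)^{1/2}$. By \eqref{eq:suffix} and \eqref{eq:step},
\[
G_{t+1}^2\le G_t^2+CG_t/(k-t),\qquad\text{hence}\qquad G_{t+1}\le G_t+C/(k-t).
\]
So $G_k=\cO(\log k)$. This proves the bounds on $H_k$ and $w_k$.

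If $f$ is linear and $\K=\{b\}$, then \eqref{eq:dyn} and \eqref{eq:speed} give
\begin{equation}\label{eq:subgrad}
w_{k+1}=w_k+\alpha_k(As_k-b)+\cO(k^{-3/4}),\qquad\ip{w_k-y^\star}{As_k-b}\le-h(w_k).
\end{equation}
By \eqref{G} and Young's inequality, $\norm{w_{k+1}-y^\star}^2\le(1-\kappa\alpha_k)\norm{w_k-y^\star}^2+C\alpha_k^2$. Since $\alpha_k-\alpha_{k+1}=o(\alpha_k^2)$, induction gives $\norm{w_k-y^\star}^2=\cO(\alpha_k)$.

By \eqref{eq:speed}, $\bar w_k$ obeys the same bounds as $w_k$. Eventually $\norm{\bar w_{k+1}}\le\DY$, and then the constraint $\norm{y_{k+1}}\le\DY$ does not restrict $\sigma_{k+1}$. We now use, for the first time, that $\sigma_{k+1}$ is maximal:
\begin{equation}\label{eq:amin}
a_k\ge\kappa\min\big\{k^{-1/2},\ k^{-1}\norm{\bar w_{k+1}-y_k}^{-2}\big\}.
\end{equation}

\begin{lemma}\label{lem:track}
Let $\epsilon_k=Mk^{-1/4}$ or $\epsilon_k=Mk^{-1/4}\log k$, with $M\ge1$. Suppose $Y_K\le M$, and that \eqref{eq:amin} and $\norm{\bar w_{k+1}-y^\star}\le\epsilon_k$ hold for $k\ge K$. There are $K_0$ and $M'$, depending only on $M$ and the constant in \eqref{eq:amin}, such that $K\ge K_0$ implies $Y_k\le2\epsilon_{k-1}$ for all $k\ge M'K$.
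\end{lemma}
\begin{proof}
If $Y_k\le2\epsilon_k$, then $Y_{k+1}\le2\epsilon_k$ by \eqref{eq:speed}. Otherwise $\norm{\bar w_{k+1}-y_k}\le\frac32Y_k$ and $Y_{k+1}\le(1-a_k/2)Y_k$, so \eqref{eq:amin} gives $Y_{k+1}^2\le Y_k^2-\kappa/k$. The first case must therefore occur before time $M'K$. After that the bound $Y_k\le2\epsilon_{k-1}$ persists in both cases, because $4\epsilon_{k-1}^2-4\epsilon_k^2\le\kappa/k$ for large $k$.
\end{proof}

The lemma gives the bound on $y_k$. Finally, $\dist(Ax_k,\K)\le\norm{w_k-y_k}/\lambda_k$. \qed

\section{Proof of the lower bound}\label{app:lower}

We run CGAL on the instance of Section~\ref{sec:instance} with $\lambda_0=1$, $\DY=\infty$ and $y_1=(0,0,Y)$, where $Y$ is large. We convert this to the setting of Theorem~\ref{thm:lower} at the end. Write $w_k=(v_k,u_k)$, and denote the corresponding components of $y_k$ and $z_k$ by superscripts $v$ and $u$.

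\subsection{Subgradient steps that avoid the minimizer}

Call $p\in\cP$ \emph{active} at $V\in\R^2$ if $\ip pV=N(V)$. Let $\kappa_0=\min_{\norm V=1}N(V)>0$, $R=18^2/\kappa_0+19$ and $\bar\theta=18R$. If $p$ is active at $V$ and $t>0$, then
\begin{equation}\label{eq:cool}
\norm{V-tp}\le\max\{\norm V-t\kappa_0/2,\ t(R-1)\}.
\end{equation}
Indeed, if $\norm V\ge18^2t/\kappa_0$, then $\norm{V-tp}^2\le\norm V^2-t\kappa_0\norm V$. Otherwise use the triangle inequality.

A \emph{history} is a sequence $(V_i)_{i\le0}$ with $\norm{V_i}\le R$ and $V_{i+1}=V_i-t_ip_i$ for $i<0$. Here $p_i$ is active at $V_i$, $t_i\in(0,1]$, and $t_i=1$ unless $V_i=0$.

\begin{lemma}\label{lem:floor}
In every history all $V_i$ are nonzero, so all $t_i$ equal $1$. There is $\theta\in(0,\bar\theta]$ such that $N(V_0)\ge2\theta$ for every history.
\end{lemma}
\begin{proof}
Let $p^\circ=(18,0)$. For $p\in\cP\setminus\{p^\circ\}$ and an integer $j\ge0$, we claim that $p$ is not active at $jp^\circ+p$. For $j=0$ this follows from
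\[
\ip{p^\circ}{(1,4)}=18>17,\qquad\ip{(1,4)}{(-1,1)}=3>2,\qquad\ip{p^\circ}{(1,-2)}=18>5 .
\]
For $j\ge1$, we have $\ip p{jp^\circ+p}\le18j+17<324j-18\le\ip{p^\circ}{jp^\circ+p}$.

Suppose $V_i=jp^\circ$ with $j\ge0$. No point of $\cP$ is a nonpositive multiple of $p^\circ$, so $V_{i-1}\ne0$ and $t_{i-1}=1$. The claim gives $V_{i-1}=(j+1)p^\circ$. Thus $V_i=0$ would make the history unbounded. The histories with all $t_i=1$ form a compact set in the product topology, and $N(V_0)$ is positive and continuous on it.
\end{proof}

\paragraph{Choice of constants.}
Let $\varepsilon=\theta/(2\bar\theta)\le1/2$. Choose $T$, $E_0$, $\beta$ and $n_0$, in this order, so that
\[
\Big(\frac T{2\pi}-3\Big)\frac\theta4\ge\bar\theta+2,\qquad E_0=2\bar\theta e^T,\qquad
\beta\le\min\Big\{\frac1{32},\frac1{8TE_0e^T}\Big\},\qquad n_0\ge9E_0e^T.
\]
Put $\Gamma=\norm A^2D_\X^2/2\ge\norm{A_1}^2\ge n_0$. Rule \eqref{const} becomes
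\begin{equation}\label{eq:ak}
a_k=\min\big\{1/\lambda_{k+1},\ \Gamma\alpha_k^2/\norm{z_{k+1}}^2\big\}.
\end{equation}
Since $\alpha_k\lambda_{k+1}\ge2$, the first term is selected whenever $\norm{z_{k+1}}^2\le2\Gamma\alpha_k$.

Until the last subsection, constants do not depend on $Y$, on $x_1$ or on tie-breaking.

\subsection{Entering the oscillatory regime}

Let $(p_k,t_k,\varrho_k)$ be the selected block. By \eqref{eq:dyn}, \eqref{eq:atom} and \eqref{eq:speed},
\begin{equation}\label{eq:wrec}
w_{k+1}=\gamma_kw_k-\alpha_k\big(t_kp_k,\ q'_{\varrho_k}(u_k)\big)+(1-\gamma_k)y_k+\cO(k^{-3/4}).
\end{equation}

\paragraph{The fast coordinates.}
By \eqref{eq:speed}, $\norm{y_k^v}\le Ck^{1/4}$. So $V_k=v_k/\alpha_k$ satisfies
\begin{equation}\label{eq:Vrec}
V_{k+1}=\tilde\gamma_kV_k-t_kp_k+\cO(k^{-1/4}),\qquad\tilde\gamma_k=\gamma_k\alpha_k/\alpha_{k+1}\in[1-C/k,1],
\end{equation}
with $p_k$ active at $V_k$. By \eqref{eq:cool}, for all large $k$,
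\begin{equation}\label{eq:Vbound}
\norm{V_{k+1}}\le\max\{\norm{V_k}-t_k\kappa_0/4,\ t_kR\}.
\end{equation}
Also $\norm{v_k}\le\norm{y^v_k}+18\lambda_k$ for every $k$. Hence $\norm{V_k}\le R$ for all $k\ge k_1$, with $k_1$ independent of $Y$. By \eqref{eq:dyn}, for $k\ge K\ge k_1$,
\begin{equation}\label{eq:yv}
\norm{y_k^v}\le\Pi_{K,k}\norm{y_K^v}+R\alpha_K,\qquad\Pi_{K,k}=\prod_{j=K}^{k-1}(1+a_j)^{-1}.
\end{equation}
In particular $y_k^v$ is uniformly bounded.

\paragraph{The entry time.}
Let $k_*$ be the first $k$ with $\norm{y_k}\le1$. It is finite by Theorem~\ref{thm:growth}. By \eqref{eq:speed}, $k_*\to\infty$ and $\norm{y_{k_*}}\to1$ as $Y\to\infty$.

By \eqref{eq:sandwich}, $\norm{z_{k+1}}\le2(\norm{y_{k+1}}+C)$. So $\norm{y_k}+C\le(1+2a_k)(\norm{y_{k+1}}+C)$, and $\sum_{k<k_*}a_k\to\infty$ as $Y\to\infty$. Thus $\Pi_{K,k_*}\to0$ for every fixed $K$, and \eqref{eq:yv} gives
\begin{equation}\label{eq:entry}
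y^v_{k_*}\to0,\qquad|y^u_{k_*}|\to1\qquad(Y\to\infty).
\end{equation}

For $k\ge k_*/2$, \eqref{eq:speed} and \eqref{eq:sandwich} give $\norm{y_k}+\norm{w_k}\le Ck^{1/4}$. We have $\kappa/(1+|u|)\le q'_\varrho(u)/u\le4\beta^2$. So for large $Y$, \eqref{eq:wrec} yields
\[
|u_{k+1}|\le|u_k|-\alpha_k\Big(\frac{\kappa|u_k|}{1+|u_k|}-Ck^{-1/4}\Big)\qquad(k\ge k_*/2).
\]
It takes $\cO(k_*^{3/4})$ steps to reach $|u_k|\le1$. Another $\cO(\sqrt{k_*}\log k_*)$ steps give $|u_k|\le Ck^{-1/4}$, and this bound persists. Together with Lemma~\ref{lem:track} and \eqref{eq:ak}, we get for large $Y$
\begin{equation}\label{eq:late}
\norm{w_k}\le Ck^{-1/4}\quad(k\ge k_*),\qquad\norm{y_k}\le Ck^{-1/4}\ \text{ and }\ a_k\ge\kappa\alpha_k\quad(k\ge M'k_*).
\end{equation}

\paragraph{The energy.}
Define
\[
U_k=\frac{\beta u_k}{\sqrt{\alpha_k}},\qquad W_k=\frac{z_k^u}{2\sqrt{\alpha_k}},\qquad E_k=U_k^2+\tfrac12W_k^2 .
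\]
By \eqref{eq:dyn}, each step multiplies $(U_k,W_k)$ by a matrix $I+\cO(\alpha_k)$. Since $y^u_k=u_k-z^u_k$, \eqref{eq:entry} gives $E_{k_*}\to\infty$. Call $k>k_*$ a \emph{drop} if $E_k\le E_0<E_{k-1}$. As $Y\to\infty$, uniformly over drops $k$,
\begin{equation}\label{eq:drop}
E_k\to E_0,\qquad\sup_{j\ge k}\norm{z_j^v}=o(k^{-1/4}).
\end{equation}
The first statement is immediate. For the second, $\norm{v_j}\le R\alpha_j$ and \eqref{eq:yv} reduce the claim to $\norm{y_k^v}=o(k^{-1/4})$. There are two cases.
\begin{itemize}
\item If $k\le2M'k_*$, then \eqref{eq:dyn} and \eqref{eq:late} give $y_k^u=\Pi_{k_*,k}\,y_{k_*}^u+\cO(k^{-1/4})$. Also $E_k\le E_0$ gives $y^u_k=\cO(k^{-1/4})$. So $\Pi_{k_*,k}=\cO(k^{-1/4})$, and we conclude by \eqref{eq:yv} and \eqref{eq:entry}.
\item If $k>2M'k_*$, use \eqref{eq:yv} with $K=\lceil k/2\rceil$, for which $\Pi_{K,k}\le e^{-\kappa\sqrt k}$.
\end{itemize}

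\subsection{Hysteresis restores the energy}

Let step $j$ last $\beta\alpha_j$ units of time. A bounded time window starting at $k$ then contains $\cO(\sqrt k)$ steps.

\begin{lemma}\label{lem:pump}
For large $Y$, after each drop, the energy stays at least $\bar\theta$ for $T$ units of time and exceeds $E_0$ at the end of this window.
\end{lemma}
\begin{proof}
Take any sequence of runs with $Y\to\infty$, and a drop $k$ in each. It suffices to prove the conclusion along a subsequence.

\emph{The limit equation.} Let $\chi_j=1$ if step $j$ is quiet and $\chi_j=0$ if it is loud. Follow the run from $k$ for time $T$, stopping early if $E_j>2E_0e^T$. Until then, \eqref{eq:drop} gives $\norm{z_{j+1}}^2/\alpha_j\le16E_0e^T+o(1)<2\Gamma$. So $a_j=1/\lambda_{j+1}=\alpha_j/2+\cO(\alpha_j^3)$, and \eqref{eq:dyn} and \eqref{eq:atom} give
\begin{align*}
U_{j+1}-U_j&=\beta\alpha_j\big(W_j-2\beta(1+\chi_j)U_j\big)+\cO(\alpha_j^2),\\
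W_{j+1}-W_j&=-\beta\alpha_j(1+\chi_j)U_j+\cO(\alpha_j^2).
\end{align*}
Along a subsequence, the linear interpolants of $(U_j,W_j)$ converge uniformly and the step functions $\chi_j$ converge weak-$*$. The limits satisfy, almost everywhere,
\begin{equation}\label{eq:ode}
U'=W-2\beta(1+\chi)U,\qquad W'=-(1+\chi)U,\qquad0\le\chi\le1 .
\end{equation}
For $E=U^2+W^2/2$ we get $E(0)=E_0$ and
\begin{equation}\label{eq:energy}
E'=(1-\chi)UW-4\beta(1+\chi)U^2=(1-\chi)UU'-2\beta(1+\chi)^2U^2 .
\end{equation}
The first form gives $|E'|\le E$. So no early stop occurs for large $Y$, and $2\bar\theta\le E\le E_0e^T$ on $[0,T]$.

\emph{The switching rules.} Put $\delta_j=(q_{\sqrt2\beta}(u_j)-q_\beta(u_j))/\alpha_j=U_j^2+o(1)$. Step $j$ is quiet if $\delta_j>(1-\varepsilon)N(V_j)$, and loud if $\delta_j<(1-\varepsilon)N(V_j)$. We claim that on every interval $[t,t']\subseteq[0,T]$:
\begin{enumerate}
\item[(a)] if $U(t)^2>\bar\theta$ and $U^2>\varepsilon\bar\theta$ on $[t,t']$, then $\chi=1$ almost everywhere there;
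\item[(b)] if $U(t)=0$ and $U^2<\theta$ on $[t,t']$, then $\chi=0$ almost everywhere there.
\end{enumerate}
For (a), note that $N(V_j)\le\bar\theta$. So all steps in a short interval after $t$ are quiet, and their number tends to infinity. By \eqref{eq:Vbound}, a bounded number of them gives $\norm{V_j}\le\varepsilon R$, hence $N(V_j)\le\varepsilon\bar\theta$. Quiet steps preserve this bound on $\norm{V_j}$, and the bound keeps the steps quiet until $t'$.

For (b), let $j$ be the step at time $t$. For each fixed $i\le0$ we have $\delta_{j+i}\to0$. So step $j+i$ can be quiet along a subsequence only if $V_{j+i}\to0$. By \eqref{eq:Vrec}, every limit point of $(V_{j+i},p_{j+i},t_{j+i})_{i\le0}$ is then a history, and by Lemma~\ref{lem:floor} it has no quiet step. Thus the number of consecutive loud steps just before $j$ tends to infinity. Suppose that, along a subsequence, there is a first quiet step $j'\ge j$ before time $t'$. Every limit point of $(V_{j'+i})_{i\le0}$ is again a history. Hence $\delta_{j'}\ge(1-\varepsilon)N(V_{j'})\ge\theta-o(1)$, a contradiction.

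\emph{The gain in energy.} From \eqref{eq:ode}, $UW'-WU'\le-\frac12(U^2+W^2)$. So $(U,W)$ rotates at angular speed at least $1/2$, and $U$ has at least $T/(2\pi)-1$ zeros in $[0,T]$.

In the strip $U^2\le\bar\theta$ we have $|W|\ge\sqrt{2\bar\theta}$. There $U'$ has the sign of $W$ and is bounded away from zero. Each visit to the strip is therefore a strictly monotone crossing. At most two crossings meet the endpoints of $[0,T]$, and each of these contributes at least $-\bar\theta/2$ to $\int(1-\chi)UU'$. In any other crossing, the inward half contributes at least $-\varepsilon\bar\theta/2=-\theta/4$ by (a), and the outward half contributes at least $\theta/2$ by (b). Outside the strip $\chi=1$, by (a). Integrating the second form of \eqref{eq:energy} gives
\[
E(T)-E_0\ge\Big(\frac T{2\pi}-3\Big)\frac\theta4-\bar\theta-8\beta TE_0e^T\ge1 .
\]
Uniform convergence completes the proof.
\end{proof}

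\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a large $Y$. By Lemma~\ref{lem:pump} and \eqref{eq:late}, we have $\bar\theta\le E_k\le C$ and $a_k\ge\kappa\alpha_k$ for all large $k$. As $k\to\infty$, any limit of the trajectory on windows of unit duration satisfies
\[
U'=\nu W-2\beta(1+\chi)U,\qquad W'=-(1+\chi)U,\qquad E\ge\bar\theta,
\]
with a measurable $\nu\ge\kappa$. Neither $U$ nor $W$ can vanish identically on such a window. By compactness, on every sufficiently late unit window,
\[
\sum_j\alpha_jU_j^2\ge\kappa,\qquad\sum_j\alpha_jW_j^2\ge\kappa .
\]

The second inequality and $\norm{Ax_k}\ge2\sqrt{\alpha_k}|W_k|/\lambda_k$ give $\limsup k^{3/4}\norm{Ax_k}>0$. For the objective, $\ip c{s_j}\ge0$ for all $j$, and \eqref{eq:atom} gives $\ip c{s_j}\ge\alpha_jU_j^2/2$ for large $j$. Moreover,
\begin{equation}\label{eq:average}
x_{k+1}=\frac2{k(k+1)}\sum_{j=1}^kj\,s_j .
\end{equation}
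The steps in $[k/2,k]$ contain at least $\kappa\sqrt k$ disjoint unit windows, so $\ip c{x_{k+1}}\ge\kappa/\sqrt k$. Theorems~\ref{thm:all} and~\ref{thm:growth} give the matching upper bounds.

To start from $y_1=0$, replace $c$ by $c+YA_3$. This translates the multipliers and preserves the primal iterates and the regularity properties. It changes the objective by $Y\ip{A_3}{x_k}=\cO(k^{-3/4})$. For general $\lambda_0$, multiply the cost by $\lambda_0$, which rescales the multipliers and again preserves the primal iterates. Finally, the multipliers are bounded, so a large finite $\DY$ is never active. \qed

\section{Proof of the fast rate}

We prove Theorem~\ref{thm:fast}. Split $w_k-y^\star=u_k+v_k$ and $y_k-y^\star=\hat u_k+\hat v_k$ along $\cU\oplus\cV$. By Theorem~\ref{thm:growth}, all four components are $\cO(\sqrt{\alpha_k})$. So by \eqref{eq:amin}, for large $k$,
\begin{equation}\label{eq:arange}
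\kappa\alpha_k\le a_k\le\alpha_k/(2\lambda_0).
\end{equation}

\paragraph{Expansion of the oracle.}
Put $\delta=A^\top(w_k-y^\star)$. Let $\xi=\xi_0+\xi_1$ be a unit eigenvector for the least eigenvalue $\nu$ of $\zeta+\delta$, split along $\ker\zeta$ and its orthogonal complement. Then $|\nu|\le\norm\delta$ and $\xi_1=\zeta^\dagger(\nu\xi_1-\delta\xi)$. Hence $\xi_1=-\zeta^\dagger\delta\xi_0+\cO(\norm\delta^2)$ and $\norm{\xi_0}=1-\cO(\norm\delta^2)$. Since $s_k$ is a convex combination of such matrices $\tau\xi\xi^\top$, there is $\tilde s_k\in\cF$ with
\begin{equation}\label{eq:expand}
s_k=\tilde s_k-\zeta^\dagger\delta\tilde s_k-\tilde s_k\delta\zeta^\dagger+\cO(\norm\delta^2),\qquad\ip\zeta{s_k}=\cO(\norm\delta^2).
\end{equation}
As $A\tilde s_k-b\in\cV$, the $\cU$-component of $As_k-b$ is $\cO(\norm{w_k-y^\star})$.

\paragraph{The $\cV$-components.}
Strict complementarity gives $b\in\operatorname{relint}A\cF$. So $h(w_k)\ge\max_{x\in\cF}\ip{v_k}{b-Ax}\ge\kappa\norm{v_k}$. By \eqref{eq:subgrad} and \eqref{eq:expand}, $\ip{v_k}{As_k-b}\le-\kappa\norm{v_k}+C\alpha_k$. For large $k$ this yields
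\[
\norm{v_{k+1}}^2\le\norm{v_k}^2-\kappa\alpha_k\norm{v_k}+C\alpha_k^2,\qquad\text{hence}\qquad
\norm{v_{k+1}}\le\max\{\norm{v_k}-\kappa\alpha_k,\ C\alpha_k\}.
\]
Therefore $v_k=\cO(\alpha_k)$. By \eqref{eq:dyn} and \eqref{eq:arange}, also $\hat v_k=\cO(\alpha_k)$.

\paragraph{The $\cU$-components.}
Assume $\cU\ne\{0\}$, and let $\rho_k^2=\norm{u_k}^2+\norm{\hat u_k}^2$. One step changes $u_k$ and $\hat u_k$ by $\cO(\alpha_k(\rho_k+\alpha_k))$. By \eqref{eq:expand},
\[
\ip{u_k}{As_k-b}=-2Q_{\tilde s_k}(u_k)+\cO(\alpha_k\rho_k).
\]
Using \eqref{eq:dyn} and $1-\gamma_k=\cO(\alpha_k^2)$, we obtain
\begin{equation}\label{eq:rho}
\tfrac12(\rho_{k+1}^2-\rho_k^2)=-2\alpha_kQ_{\tilde s_k}(u_k)+a_k\big(\norm{u_k}^2-\norm{\hat u_k}^2\big)+\cO\big(\alpha_k^2(\rho_k+\alpha_k)\big).
\end{equation}

We average over $J$ steps. Let $\bar s=J^{-1}\sum_{j=k}^{k+J-1}\tilde s_j\in\cF$. Summing the $\cV$-component of \eqref{eq:subgrad} and using $v_j=\cO(\alpha_j)$ gives $\norm{A\bar s-b}\le C/J+o(1)$ as $k\to\infty$, with $C$ independent of $J$. Choose $\mu'\in(1/(4\lambda_0),\mu)$. By compactness of $\cF$, we can fix $J$ such that, for all large $k$, the matrix $\bar s$ is close enough to $\X^\star$ that $Q_{\bar s}(u)\ge\mu'\norm u^2$ on $\cU$.

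Now sum \eqref{eq:rho} over these $J$ steps. Replacing $\alpha_j,u_j,\hat u_j$ by their values at $j=k$ changes only the constant in the error term. By \eqref{eq:arange} and the linearity of $Q_x$ in $x$,
\[
\tfrac12(\rho_{k+J}^2-\rho_k^2)\le-J\alpha_k\Big(2\mu'-\frac1{2\lambda_0}\Big)\norm{u_k}^2-\kappa J\alpha_k\norm{\hat u_k}^2+C\alpha_k^2(\rho_k+\alpha_k).
\]
Young's inequality gives $\rho_{k+J}^2\le(1-\kappa\alpha_k)\rho_k^2+C\alpha_k^3$. Since $\alpha_k^2-\alpha_{k+J}^2=o(\alpha_k^3)$, induction gives $\rho_k=\cO(\alpha_k)$.

\paragraph{Convergence of objective and feasibility.}
We have shown that $\norm{w_k-y^\star}+\norm{y_k-y^\star}=\cO(k^{-1/2})$. Hence $\norm{Ax_k-b}=\norm{w_k-y_k}/\lambda_k=\cO(1/k)$. By \eqref{eq:expand} and \eqref{eq:average}, $\ip\zeta{x_k}=\cO(1/k)$. The identity $f(x_k)-f^\star=\ip\zeta{x_k}-\ip{y^\star}{Ax_k-b}$ completes the proof. \qed

\end{document}
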